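# Sharp Dependence Thresholds for Fixed-Sample Change-Point Inference in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much dependence among the coordinates the self-normalized change-point tests of Jiang, Wang and Shao (2022) can tolerate when the sample size $n\ge 8$ is fixed and the dimension grows. Their pivotal null limit was derived for stationary $\rho$-mixing coordinates with $\sum_k\rho(2^k)<\infty$. We show that both stationarity and the rate can be dropped, provided the squared coordinates are uniformly integrable and their average variance stays away from zero. For a stationary sequence with finite variance, it is enough that $\rho(d)<1/\sqrt2$ at one lag. Neither threshold for $\lim_d\rho(d)$, $0$ for arrays and $1/\sqrt2$ for stationary sequences, can be raised: for every $n\ge8$ and every sufficiently small level, we construct oversized examples arbitrarily close to it. The endpoint $1/\sqrt2$ is left open. Finally, a spectral density guarantees the null limit for all regular sequences if and only if it is square integrable. Every other spectral density belongs to a regular sequence with sub-Gaussian marginals for which the asymptotic size is at least $1-24/\{n(n-1)\}$, at any fixed critical value.

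*Keywords:* Change Points, Fixed-$n$ Asymptotics, Maximal Correlation, Self-Normalization, Spatial Sign

## 1 Introduction

Many tests for high-dimensional means are built from the inner products of distinct observations; see Chen and Qin (2010) for two samples and Wang et al. (2022) for change points. Each inner product is a sum over $p$ coordinates, so it may be nearly normal even when the sample size $n$ is small. Jiang, Wang and Shao (2022), henceforth JWS, used this to obtain a pivotal limit for self-normalized change-point statistics, with and without spatial signs, as $p\to\infty$ with $n$ fixed. Such a calibration rests entirely on averaging across coordinates, and we ask how dependent the coordinates may be.

Existing fixed-$n$ results give sufficient conditions. Chakraborty and Chaudhuri (2017) and JWS take stationary coordinates whose maximal correlations satisfy $\sum_k\rho(2^k)<\infty$. Li (2022) takes linear images of independent variables with four moments, whose covariance matrix satisfies $\mathrm{tr}(\Sigma^4)=o\{\mathrm{tr}^2(\Sigma^2)\}$. The first condition comes from the central limit theorem of Ibragimov (1975), where it can be exchanged for a moment of order $2+\delta$. With two moments, $\rho$-mixing alone does not give a central limit theorem (Bradley, 1980). This might suggest that the assumptions of JWS are close to necessary. For inner products, however, the boundary lies elsewhere.

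We make three contributions. First, we prove that the fixed-$n$ limit holds for $\rho$-mixing triangular arrays with no rate, under uniform integrability of the squares and a lower bound on the average variance. For stationary sequences with finite variance it holds whenever $\rho_\infty=\lim_d\rho(d)<1/\sqrt2$. Both results start from the inequality
$$
\sum_{|s-t|\ge d}\Sigma_{st}^2\le 2\rho(d)^2\,\|\Sigma\|_F^2, \tag{1}
$$
which holds for every square integrable random vector. Second, we show that the thresholds $0$ and $1/\sqrt2$ cannot be raised, for any $n\ge8$ and any sufficiently small level. A non-normal limit for the inner products would not be enough to show this, since self-normalization might remove the discrepancy. We prove that the tests themselves reject too often. Third, for regular stationary sequences, which include all functions of i.i.d. sequences, we show that square integrability of the spectral density is the weakest sufficient condition on the covariances. Without it the asymptotic size can exceed $0.93$ at $n=20$, with or without spatial signs.

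Several ingredients are borrowed. The link between past–future correlation and integrability of the spectral density goes back to Helson and Szegő (1960) and Helson and Sarason (1967). Inequality (1) is a nonstationary form of it, proved by a triangular factorization as in Shields (1983). Square integrability of the spectral density is the classical condition for normality of the sample covariances of linear processes (Hannan, 1976). For regular sequences we use the representation of the spectral density in Peligrad and Wu (2010), and Fejér summation as in Cohen and Conze (2013). Our Gaussian example rests on the non-central limit of Rosenblatt (1961); for non-normal limits of the one-sample spatial sign test, see Zhao and Feng (2026). Adding components that act at separated scales is a familiar way to build counterexamples (Herrndorf, 1983).

Section 2 recalls the statistics, Section 3 states the results and Section 4 concludes. All proofs are in the supplement. We write $\to_p$ and $\overset{\mathcal D}{\to}$ for convergence in probability and in distribution, as $p\to\infty$ unless stated otherwise. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$. Spectral densities and their norms $\|f\|_q$ refer to the measure $d\theta/2\pi$ on $[-\pi,\pi]$.

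## 2 Test Statistics

We observe $Y_i=\mu_i+X_i$, $1\le i\le n$, where the $X_i=(X_{i,1},\dots,X_{i,p})'$ are i.i.d. with mean zero and covariance $\Sigma$. The null hypothesis is $H_0:\mu_1=\dots=\mu_n$. Under the alternative the mean moves by $\delta$ after time $k^*$. With $S(x)=x/\|x\|$ and $S(0)=0$, let
$$
D^{(s)}(k;l,m)=\sum_{l\le j_1\ne j_3\le k}\ \sum_{k<j_2\ne j_4\le m}S(Y_{j_1}-Y_{j_2})'S(Y_{j_3}-Y_{j_4}),
$$
$$
T_n^{(s)}=\max_{4\le k\le n-4}\frac{nD^{(s)}(k;1,n)^2}{\sum_{t=2}^{k-2}D^{(s)}(t;1,k)^2+\sum_{t=k+2}^{n-2}D^{(s)}(t;k+1,n)^2}.
$$
Replacing $S$ by the identity, with the same range of $k$, defines $D(k;l,m)$ and $T_n$. We set $0/0=0$ and $a/0=\infty$ for $a>0$.

Let $\mathcal H$ be the space of symmetric $n\times n$ matrices with zero diagonal, with inner product $\langle A,B\rangle=\sum_{i<j}A_{ij}B_{ij}$. Define $\Gamma\in\mathcal H$ by $\Gamma_{ij}=(Y_i-\mu_1)'(Y_j-\mu_1)$ for $i\neq j$. Counting terms gives $D(k;l,m)=2\langle A(k;l,m),\Gamma\rangle$, where for $i<j$
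$$
A(k;l,m)_{ij}=\begin{cases}(m-k)(m-k-1),& l\le i<j\le k,\\ (k-l+1)(k-l),& k<i<j\le m,\\ -(k-l)(m-k-1),& l\le i\le k<j\le m,\\ 0,&\text{otherwise.}\end{cases}
$$
Every row of $A(k;l,m)$ sums to zero. Let $\mathcal A_k$ consist of the $n-6$ matrices $A(t;1,k)$, $2\le t\le k-2$, and $A(t;k+1,n)$, $k+2\le t\le n-2$. Then $T_n=\Psi(\Gamma)$, where
$$
\Psi=\max_{4\le k\le n-4}\Psi_k,\qquad \Psi_k(z)=\frac{n\langle A(k;1,n),z\rangle^2}{\sum_{A\in\mathcal A_k}\langle A,z\rangle^2}.
$$
Let $Z\in\mathcal H$ have independent $N(0,1)$ entries above the diagonal. The fixed-$n$ limit of JWS is $\mathcal T_n=\Psi(Z)$. Their level $\alpha$ test rejects above the value $x_{n,\alpha}$ with $P(\mathcal T_n>x_{n,\alpha})=\alpha$.

## 3 Theoretical Properties

We need two notions of weak dependence. In the first, the law of $X_1$ may change arbitrarily with $p$.

**Definition 3.1 (Maximal correlation).** Let $\rho(d)$ be the supremum of
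$$
|\mathrm{Corr}\{F(X_{1,1},\dots,X_{1,k}),\,G(X_{1,k+d},\dots,X_{1,p})\}|
$$
over all $p$, $k$ and all square integrable $F,G$. Put $\rho_\infty=\lim_{d\to\infty}\rho(d)$. Thus $\rho$-mixing means $\rho_\infty=0$.

**Definition 3.2 (Regular sequence).** A sequence $(\xi_t)_{t\in\mathbb Z}$ is regular if $\xi_t=g\{(\eta_{t+s})_{s\in\mathbb Z}\}$, where $g$ is measurable and $\eta$ is a strictly stationary sequence whose tail field $\bigcap_t\sigma(\eta_s:s\le t)$ is trivial.

Strongly mixing stationary sequences are regular. So are all one-sided and two-sided functions of i.i.d. sequences.

### 3.1 Assumptions

Any one of the following three assumptions will suffice.

**Assumption 3.1.** (i) The variables $X_{1,t}^2$ are uniformly integrable over all $t$ and $p$, and $\liminf_p p^{-1}\mathrm{tr}\,\Sigma>0$. (ii) $\rho_\infty=0$.

**Assumption 3.2.** (i) $X_1=(\xi_1,\dots,\xi_p)'$, where $(\xi_t)_{t\in\mathbb Z}$ is strictly stationary, does not depend on $p$, and has mean zero and variance $\sigma^2\in(0,\infty)$. (ii) $\rho_\infty<1/\sqrt2$.

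**Assumption 3.3.** Assumption 3.2(i) holds, $\xi$ is regular, and its autocovariances satisfy $\sum_h\gamma(h)^2<\infty$.

The conditions of Theorem 3.1 in JWS imply all three. Assumption 3.1 requires neither stationarity nor a rate. Assumption 3.2 allows long memory: by (S.4) below, it covers Gaussian fractionally integrated noise with memory parameter in $(0,1/4)$, and hence its centered, nondegenerate, square integrable coordinatewise transforms. We show in the proof that Assumption 3.2 implies Assumption 3.3.

### 3.2 Limiting Null

**Theorem 3.1.** *Suppose one of Assumptions 3.1–3.3 holds, and fix $n\ge8$. Under $H_0$,*
$$
\Gamma/\|\Sigma\|_F\overset{\mathcal D}{\to}Z,\qquad T_n^{(s)}\overset{\mathcal D}{\to}\mathcal T_n,\qquad T_n\overset{\mathcal D}{\to}\mathcal T_n .
$$

The critical values tabulated by JWS therefore apply unchanged. So does their sequential limit, which is the limit of $\mathcal T_n$ as $n\to\infty$.

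No rate is needed because of the way truncation errors enter. For an ordinary sum, the variance of the error is a sum of covariances, and the rate is what controls it. For an inner product, that variance is bounded by a product of Frobenius norms, which (1) controls as soon as $2\rho(d)^2<1$.

### 3.3 Power Analysis

Let $H\in\mathcal H$ have off-diagonal entries $H_{ij}=\mathbf 1(i>k^*,\,j>k^*)$.

**Theorem 3.2 (Local alternative).** *Suppose one of Assumptions 3.1–3.3 holds, and fix $n\ge8$ and $k^*$. If $n\|\delta\|^2/\|\Sigma\|_F\to c\in[0,\infty)$, then $T_n^{(s)}$ and $T_n$ both converge in distribution to $\Psi(Z+cH/n)$.*

This is the local limit in Theorem 3.3 of JWS. Their side condition $\delta'\Sigma\delta=o(\|\Sigma\|_F^2)$ holds automatically here.

### 3.4 Counterexamples Under Stronger Dependence

We now show how far Theorem 3.1 can be improved. The first result concerns the two bounds on $\rho_\infty$.

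**Theorem 3.3 (Sharpness of the thresholds).** *For every $n\ge8$ there is $\alpha_0(n)>0$ with the following property. Let $0<\alpha<\alpha_0(n)$. There exist*

*(i) for every $r>0$, a triangular array with $N(0,1)$ marginals and $\rho(1)\le r$, and*

*(ii) for every $r>1/\sqrt2$, a centered stationary Gaussian sequence with $\rho(1)\le r$,*

*for each of which, under $H_0$,*
$$
\lim_{p\to\infty}P(T_n^{(s)}>x_{n,\alpha})=\lim_{p\to\infty}P(T_n>x_{n,\alpha})>\alpha .
$$

The examples have normal marginals and satisfy the bound already at lag one. Hence neither additional moments nor a bound at all lags would move the thresholds. At these levels, the tests have asymptotic size $\alpha$ for all arrays satisfying Assumption 3.1(i) and $\rho_\infty\le r$ if and only if $r=0$.

The excess size in Theorem 3.3 may be small. The next result shows that the failure can be almost complete once the autocovariances are not square summable.

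**Theorem 3.4 (Necessity of square integrability).** *Let $f\ge0$ be even and integrable, with $\|f\|_2=\infty$. There is a centered stationary sequence $\xi$ that is a function of an i.i.d. sequence, has sub-Gaussian marginals and has spectral density $f$, such that under $H_0$, for every $n\ge8$ and every $x<\infty$,*
$$
\liminf_{p\to\infty}P(T_n^{(s)}>x)\ \ge\ 1-\frac{24}{n(n-1)} .
$$
*The same bound holds for $T_n$.*

Together with Theorem 3.1, this gives a characterization. For a nonzero spectral density $f$, the limit $\mathcal T_n$ holds for every regular sequence with density $f$ if and only if $f\in L^2$, that is, if and only if $\|\Sigma\|_F^2=O(p)$. Under sequential asymptotics, with $p\to\infty$ first, the size in Theorem 3.4 tends to one.

In particular, the usual trace condition cannot replace square summability. For $f(\theta)=|1-e^{i\theta}|^{-1/2}$ we have $\gamma(h)\asymp h^{-1/2}$, so $\|\Sigma\|_{op}^2=O(p)$ and $\|\Sigma\|_F^2\asymp p\log p$. Thus $\mathrm{tr}(\Sigma^4)=o\{\mathrm{tr}^2(\Sigma^2)\}$, and yet Theorem 3.4 applies.

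The construction uses random scaling, as in the randomly scaled model of Chakraborty and Chaudhuri (2017). Here the scale acts on a part of the spectrum that carries almost none of the variance but dominates the inner products. All observations then have asymptotically the same length, so spatial signs offer no protection.

## 4 Conclusion

For the fixed-$n$ calibration of JWS, the relevant quantity is the limit of the maximal correlations. Under the second-moment conditions of Section 3.1, its critical value is $0$ for triangular arrays and $1/\sqrt2$ for stationary sequences. Among conditions on the covariances of a regular sequence, square summability is exactly what is required.

Some questions remain. We have not settled the stationary case with $\rho_\infty=1/\sqrt2$ and $f\notin L^2$. The level $\alpha_0(n)$ comes from a tail expansion and is not explicit, and it would be useful to know the worst-case size as a function of $\rho_\infty$. We have also not treated limits in which $n$ and $p$ grow together.

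---

# Supplement

Section S.1 proves the theorems, using four lemmas that are proved in Section S.2. Constants $C$ do not depend on $p$ and may change from line to line. We write $\phi$ for a standard normal density. For a polynomial $K$ on $\mathcal H$, the operator $K(\nabla)$ is obtained by replacing each entry $A_{ij}$ by $\partial/\partial z_{ij}$. Put
$$
K_1(A)=\sum_i\{(A^2)_{ii}\}^2,\qquad K_2(A)=\mathrm{tr}(A^4),\qquad I_j(x)=\int_{\{\Psi>x\}}K_j(\nabla)\phi .
$$

We use the following standard facts. For (F1) and (F2) see Bradley (2007).

- **(F1)** (Csáki–Fischer) A sequence of vectors formed from independent copies of one sequence has the same coefficients $\rho(d)$ as that sequence.
- **(F2)** (Kolmogorov–Rozanov) The maximal correlation between two jointly Gaussian families equals the supremum of the correlations between their linear combinations.
- **(F3)** A stationary sequence with trivial tail field is mixing in the ergodic sense. Hence finitely many independent copies of it are jointly ergodic.
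- **(F4)** (Bhattacharya and Ranga Rao, 1976, Theorem 19.5) Let $G_1,G_2,\dots$ be i.i.d. vectors with a density, mean zero, identity covariance and four moments. Let $\chi_j(A)$ be the $j$th cumulant of $\langle A,G_1\rangle$. As $N\to\infty$, the law of $N^{-1/2}\sum_{l\le N}G_l$ is within $o(1/N)$ in total variation of the signed density
$$
\phi-\frac{\chi_3(\nabla)\phi}{6\sqrt N}+\frac1N\Big\{\frac{\chi_4(\nabla)}{24}+\frac{\chi_3(\nabla)^2}{72}\Big\}\phi .
$$

By (F3) and the ergodic theorem, every regular sequence satisfying Assumption 3.2(i) has
$$
\|X_i-X_j\|^2/(2\,\mathrm{tr}\,\Sigma)\to_p1\qquad(i\ne j). \tag{S.1}
$$

## S.1 Proofs of Theorems

### S.1.1 Proof of Theorem 3.1

*Step 1: Assumption 3.2 implies Assumption 3.3.* Choose $d$ with $\rho(d)<1/\sqrt2$. By Lemma S.1,
$$
p^{-1}\|\Sigma\|_F^2=\sum_{|h|<p}(1-|h|/p)\gamma(h)^2
$$
is bounded, so $\sum_h\gamma(h)^2<\infty$.

By stationarity and martingale convergence, $\rho(d)$ also bounds correlations between the infinite past and the infinite future at distance $d$. Suppose $g$ is bounded, nonconstant and measurable with respect to $\bigcap_t\sigma(\xi_s:s\le t)$. Then $E(g\mid\xi_s,\,s\ge-N)\to g$ in $L^2$ as $N\to\infty$, while its correlation with $g$ is at most $\rho(d)<1$. This is impossible, so $\xi$ is regular with $\eta=\xi$. This last argument needs only $\rho(d)<1$.

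*Step 2: an approximation scheme.* Under Assumption 3.1 or 3.3 we have $\|\Sigma\|_F^2\asymp p$. The lower bound follows from $\|\Sigma\|_F^2\ge(\mathrm{tr}\,\Sigma)^2/p$, and the upper bound from Lemma S.1 or from square summability.

For each integer $L$ we shall write $X_i=\bar X_i+\tilde X_i$. The pairs $(\bar X_i,\tilde X_i)$ will be i.i.d. and centered, and the covariance matrices of the two parts will satisfy
$$
\|\bar\Sigma\|_F\le C\sqrt p,\qquad\|\tilde\Sigma\|_F\le\epsilon_L\sqrt p, \tag{S.2}
$$
with $C$ independent of $L$ and $\epsilon_L\to0$. For $A\in\mathcal H$ with $\langle A,A\rangle=1$, put
$$
y_t=\sum_{i<j}A_{ij}\bar X_{i,t}\bar X_{j,t},\qquad S_I=\sum_{t\in I}y_t.
$$
Different pairs $i<j$ give uncorrelated terms. Hence $ES_I^2=\|\bar\Sigma_I\|_F^2$, where $\bar\Sigma_I$ is the submatrix indexed by $I$. We shall show that for fixed $L$ and every bounded sequence $u_p$,
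$$
E\exp\big(iu_pS_{[1,p]}/\sqrt p\big)-\exp\{-u_p^2\|\bar\Sigma\|_F^2/(2p)\}\to0. \tag{S.3}
$$

These two facts suffice. By independence and (S.2),
$$
E(X_i'X_j-\bar X_i'\bar X_j)^2\le2\,\mathrm{tr}(\tilde\Sigma\Sigma)+2\,\mathrm{tr}(\bar\Sigma\tilde\Sigma)\le C\epsilon_Lp .
$$
The $L^2$ norms of $X_i'X_j$ and $\bar X_i'\bar X_j$ are $\|\Sigma\|_F$ and $\|\bar\Sigma\|_F$, so these differ by at most $C\sqrt{\epsilon_Lp}$. Letting $p\to\infty$ and then $L\to\infty$ gives $\langle A,\Gamma\rangle/\|\Sigma\|_F\overset{\mathcal D}{\to}N(0,1)$. The Cramér–Wold device then gives $\Gamma/\|\Sigma\|_F\overset{\mathcal D}{\to}Z$.

*Step 3: the splitting under Assumption 3.1.* Let $\bar X_{i,t}$ be $X_{i,t}\mathbf 1(|X_{i,t}|\le L)$ minus its mean. Both parts are coordinatewise functions of $X_i$, so their coefficients are at most $\rho(d)$. Lemma S.1 and uniform integrability give (S.2). The same lemma gives $ES_I^2\le C|I|$ for every interval $I$.

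The $y_t$ are bounded and, by (F1), have coefficients at most $\rho(d)$. In the rest of this step constants may depend on $L$. We use the doubling argument of Ibragimov (1975). Let $m(\ell)$ be the supremum of $ES_I^4$ over all $p$ and all intervals with $|I|\le\ell$, and fix $d$ with $\rho(d)\le1/76$.

From an interval of length at most $2\ell$, remove at most $d$ points to leave two possibly empty intervals of length at most $\ell$, at distance at least $d$. Their sums $U,V$ satisfy
$$
EU^2V^2\le C\ell^2+\rho(d)m(\ell),\qquad (U+V)^4\le\tfrac54(U^4+V^4)+38U^2V^2.
$$
Thus $E(U+V)^4\le3m(\ell)+C\ell^2$. The removed terms are bounded, so $m(2\ell)\le\frac72m(\ell)+C\ell^2$. Since $7/2<4$, iteration gives $m(\ell)\le C\ell^2$.

Now let $g=\lfloor p^{1/4}\rfloor$, and choose $J=J_p\to\infty$ with $J\rho(g)\to0$ and $Jg=o(\sqrt p)$. Divide $[1,p]$ into $J$ blocks of length at most $\lceil p/J\rceil$, separated by gaps of length $g$. The gaps contribute $o(\sqrt p)$ to $S_{[1,p]}$. The joint characteristic function of the block sums differs from the product of the marginal ones by $O(J\rho(g))$. Their variances add up to $\|\bar\Sigma\|_F^2+o(p)$, and their fourth moments add up to $O(p^2/J)$. Lyapunov's theorem gives (S.3).

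*Step 4: the splitting under Assumption 3.3.* Let $\mathcal F_t=\sigma(\eta_s:s\le t)$ and $P_t=E(\cdot\mid\mathcal F_t)-E(\cdot\mid\mathcal F_{t-1})$. Regularity gives $\xi_t=\sum_sP_s\xi_t$ in $L^2$. With $e_k=P_0\xi_k$, it follows that $\gamma(h)=\sum_kE(e_ke_{k+h})$.

Consider $\Phi(\theta)=\sum_ke_ke^{ik\theta}$, a square integrable function of $\theta$ with values in the complex Hilbert space $L^2(P)$. The formula for $\gamma$ says that $\xi$ has spectral density $f(\theta)=E|\Phi(\theta)|^2$. By Parseval's identity $f\in L^2$, so $\Phi\in L^4(d\theta;L^2(P))$. Its Fejér means $\Phi_L$ therefore converge to $\Phi$ in that space, and their norms are at most that of $\Phi$. Define
$$
\bar\xi_t=\sum_{|k|<L}(1-|k|/L)\,P_{t-k}\xi_t,\qquad\tilde\xi_t=\xi_t-\bar\xi_t .
$$
Since $P_0\bar\xi_k=(1-|k|/L)_+e_k$, these sequences have spectral densities $E|\Phi_L|^2$ and $E|\Phi-\Phi_L|^2$. The first has $L^2$ norm at most $\|f\|_2$, and the second tends to zero in $L^2$. A $p\times p$ Toeplitz matrix with symbol $h$ has Frobenius norm at most $\sqrt p\,\|h\|_2$, so (S.2) holds.

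Let $\mathcal G_t$ be the joint filtration of the $n$ copies of $\eta$, with projections $Q_t$ defined like $P_t$. By independence of the copies, $y_t$ is square integrable and $E(y_t\mid\mathcal G_{t-L})=0$. It is also $\mathcal G_{t+L}$-measurable. Hence $y_t=\sum_{|k|\le L}Q_{t+k}y_t$, and
$$
S_{[1,p]}-\sum_{s=1}^p\ \sum_{|k|\le L}Q_sy_{s-k}
$$
is bounded in $L^2$. The inner sums are stationary martingale differences, and they are ergodic by (F3). The Billingsley–Ibragimov martingale central limit theorem gives (S.3).

*Step 5: the statistics.* Under Assumption 3.1, the sum $\sum_tX_{i,t}^2\mathbf 1(|X_{i,t}|\le L)$ has variance $o(p^2)$, because $\rho(d)\to0$. Uniform integrability then gives $\|X_i\|^2/\mathrm{tr}\,\Sigma\to_p1$. Since $X_i'X_j=O_p(\sqrt p)$, (S.1) holds in this case too. Lemma S.2 completes the proof. $\square$

### S.1.2 Proof of Theorem 3.2

Splitting off the band $|s-t|<d$ gives
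$$
\|\Sigma\|_{op}\le(2d-1)\max_t\Sigma_{tt}+\Big(\sum_{|s-t|\ge d}\Sigma_{st}^2\Big)^{1/2}.
$$
The last sum is at most $C\rho(d)^2p$ under Assumption 3.1, by (1). Under Assumption 3.3 it is at most $p\sum_{|h|\ge d}\gamma(h)^2$. Thus $\|\Sigma\|_{op}=o(\sqrt p)$.

As $\|\delta\|^2=O(\sqrt p)$, we obtain $\mathrm{Var}(\delta'X_i)=o(p)$. Therefore
$$
\Gamma_{ij}=X_i'X_j+\|\delta\|^2H_{ij}+o_p(\sqrt p),
$$
and $\Gamma/\|\Sigma\|_F\overset{\mathcal D}{\to}Z+cH/n$ by Theorem 3.1. Since $\|\delta\|^2=o(p)$, (S.1) also holds with $Y$ in place of $X$. Apply Lemma S.2. $\square$

### S.1.3 Proof of Theorem 3.3

Take $x_0$ from Lemma S.3 and put $\alpha_0(n)=P(\mathcal T_n>x_0)$. This is positive, because $I_1(x_0)\neq0$. For $\alpha<\alpha_0(n)$, the value $x=x_{n,\alpha}$ exceeds $x_0$, so $I_1(x)>0$ and $I_2(x)>0$. We may assume $r<1$.

**(i)** Let $c=r/2$ and $0<\epsilon\le r/2$. Let $\zeta$ be a symmetric random sign and $\tau=c+\epsilon\zeta$. Take independent $U,V\sim N(0,I_{\lfloor p/2\rfloor})$, independent of $\zeta$. Let $X_1$ consist of $U$ followed by $\tau U+\sqrt{1-\tau^2}\,V$, with one more independent $N(0,1)$ coordinate at the end if $p$ is odd. All marginals are $N(0,1)$.

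Wherever this vector is cut in two, at least one of the pieces is independent of $\zeta$. Hence functions $F,G$ of the two pieces satisfy $\mathrm{Cov}(F,G)=E\,\mathrm{Cov}(F,G\mid\zeta)$. Given $\zeta$, the vector is Gaussian and made of independent pairs with correlation $\tau\le r$. By (F2),
$$
|\mathrm{Cov}(F,G)|\le r\,E\sqrt{\mathrm{Var}(F\mid\zeta)\,\mathrm{Var}(G\mid\zeta)}\le r\sqrt{\mathrm{Var}F\;\mathrm{Var}G},
$$
so $\rho(1)\le r$.

Condition on the signs $\zeta_1,\dots,\zeta_n$ of the observations. Apart from the extra coordinate, $\Gamma$ is a sum of $\lfloor p/2\rfloor$ i.i.d. centered matrices. Their entries are uncorrelated, with variances $2(1+\tau_i\tau_j)$. The law of large numbers gives (S.1), and the central limit theorem gives
$$
\frac{\Gamma}{\sqrt{p(1+c^2)}}\overset{\mathcal D}{\to}\big(\sqrt{1+\Delta_{ij}}\,Z_{ij}\big),\qquad\Delta_{ij}=\frac{c\epsilon(\zeta_i+\zeta_j)+\epsilon^2\zeta_i\zeta_j}{1+c^2},
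$$
with $Z$ independent of the signs. By Lemma S.2, both rejection probabilities converge to $E\int_{\{\Psi>x\}}\phi_\Delta$, where $\phi_\Delta$ is the centered product normal density with variances $1+\Delta_{ij}$.

The integral is smooth in $\Delta$ near zero, and $\partial\phi_\Delta/\partial\Delta_e=\frac12\partial_e^2\phi_\Delta$ for each pair $e=\{i,j\}$. Moreover,
$$
E\Delta_e=0,\qquad E\Delta_e\Delta_{e'}=\frac{c^2\epsilon^2}{(1+c^2)^2}|e\cap e'|+O(\epsilon^4),\qquad\sum_{e,e'}|e\cap e'|A_e^2A_{e'}^2=K_1(A).
$$
By Taylor's formula, the limiting rejection probability is
$$
\alpha+\frac{c^2\epsilon^2}{8(1+c^2)^2}I_1(x)+O(\epsilon^3).
$$
This exceeds $\alpha$ for small $\epsilon$.

**(ii)** For $0<a<1$ and an integer $N\ge1$, let $\xi$ be the centered Gaussian sequence with spectral density $f(\theta)=|1-e^{iN\theta}|^{a-1}$. For $N=1$ this is fractionally integrated noise with memory parameter $(1-a)/2$, and $\gamma(h)\sim C_ah^{-a}$ with $C_a>0$ (Hosking, 1981). For general $N$, it interleaves $N$ independent copies of that sequence.

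*Step 1: the maximal correlation.* We follow Helson and Szegő (1960). The function $h(z)=(1-z^N)^{a-1}$ belongs to the Hardy space $H^1$. On the circle, $|h|=f$ and $|\arg h|\le\beta:=\pi(1-a)/2$. Hence $|f-h\cos\beta|\le f\sin\beta$.

The covariance of a linear combination of $\xi_t$, $t\le0$, with a linear combination of $\xi_t$, $t\ge1$, has the form $\int\bar FGf$. Here $F,G$ are the transfer functions, so $\bar FG$ is an analytic polynomial without constant term, and $\int\bar FGh=0$. The covariance is therefore at most $\sin\beta\int|F||G|f$ in modulus. By Cauchy–Schwarz and (F2),
$$
\rho(1)\le\cos(\pi a/2). \tag{S.4}
$$
In particular, $\xi$ is regular by Step 1 of Section S.1.1, and (S.1) holds.

*Step 2: the limit of $\Gamma$.* Let $a<1/2$, and first let $N=1$. By dominated convergence, the kernels $C_a^{-1}p^a\gamma(\lceil ps\rceil-\lceil pt\rceil)$ converge to $|s-t|^{-a}$ in $L^2([0,1]^2)$. By the Hoffman–Wielandt inequality, the eigenvalues of $C_a^{-1}p^{a-1}\Sigma$ converge in $\ell^2$ to the eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ of the limit kernel. Write $s_j=\sum_l\lambda_l^j$. Diagonalizing $\Sigma$ gives $\Gamma/\|\Sigma\|_F\overset{\mathcal D}{\to}G$, where
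$$
G_{ij}=s_2^{-1/2}\sum_l\lambda_lg_{il}g_{jl}\qquad(i\ne j)
$$
and the $g_{il}$ are independent $N(0,1)$. For general $N$, the limit is $N^{-1/2}(G_1+\dots+G_N)$, with i.i.d. copies of $G$.

Infinitely many $\lambda_l$ are positive. Indeed, eigenfunctions with positive eigenvalues are bounded by Cauchy–Schwarz, whereas the kernel is unbounded. The sum of the first $n$ terms of $G$ is a polynomial map of the matrix $(g_{il})_{i,l\le n}$, and this map is a submersion wherever that matrix is invertible. So this sum has a density, and hence so does $G$. The cumulant formula for Gaussian quadratic forms gives
$$
\chi_2(A)=\langle A,A\rangle,\qquad\chi_3(A)=s_3s_2^{-3/2}\,\mathrm{tr}(A^3),\qquad\chi_4(A)=3s_4s_2^{-2}\,\mathrm{tr}(A^4).
$$

*Step 3: the rejection probability.* The set $\{\Psi>x\}$ is symmetric about the origin, so the term of order $N^{-1/2}$ in (F4) integrates to zero over it. By Lemma S.2 and (F4), the common limiting rejection probability is
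$$
\alpha+\frac{s_4}{8Ns_2^2}\Big\{I_2(x)+\frac{s_3^2}{9s_2s_4}I_3(x)\Big\}+o(1/N). \tag{S.5}
$$
Here $I_3$ is defined like $I_1$ and $I_2$, with $K_3(A)=\mathrm{tr}^2(A^3)$. It does not depend on $a$.

Let $a\uparrow1/2$. Then $s_2=\iint|s-t|^{-2a}\,ds\,dt\to\infty$. We have $s_4\ge\lambda_1^4\ge1$, since the kernel is at least one. Finally,
$$
s_3=\iiint(|s-t||t-u||u-s|)^{-a}\,ds\,dt\,du\le6\int_0^1\!\!\int_0^1(vw)^{-3/4}\,dv\,dw<\infty .
$$
We can therefore fix $a<1/2$ such that $\cos(\pi a/2)\le r$ and the expression in braces in (S.5) is positive. A large $N$ then gives the example. $\square$

### S.1.4 Proof of Theorem 3.4

*Step 1: construction.* Put $v_k=e^{-k(k+1)/2}$. Choose $0=M_0<M_1<\cdots\uparrow\infty$ successively so that, with $f_k=f\,\mathbf 1(M_{k-1}<f\le M_k)$,
$$
v_k^2\|f_k\|_2\ge2k\sqrt{M_{k-1}+1},\qquad\|f\,\mathbf 1(f>M_k)\|_1\le\frac{6^{-k-1}}{(k+1)!}. \tag{S.6}
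$$
Both conditions hold for large $M_k$, because $f\in L^1\setminus L^2$. Let $a^{(k)}_s$ be the Fourier coefficients of $\sqrt{f_k}$, which are real. Let $\Sigma_k$ be the $p\times p$ Toeplitz matrix of $f_k$, and choose $p_1<p_2<\cdots$ such that $\|\Sigma_k\|_F\ge\sqrt p\,\|f_k\|_2/2$ for all $p\ge p_k$. By dominated convergence we can then choose $q_k\in(0,1)$ with
$$
2\sum_{t=1}^{p_{k+1}}\sum_{j\ge k}\sum_s(a^{(j)}_{t-s})^2\min(1,q_k|s|)\le1. \tag{S.7}
$$

Let $W^{(1)},W^{(2)},\dots$ be independent stationary chains. At each time, $W^{(k)}$ keeps its value with probability $1-q_k$. Otherwise it is redrawn from the law of $c_ke^{-kU}$, where $U$ is uniform on $[0,1]$ and $c_k^2=2k/(1-e^{-2k})\in[1,3k]$. Then
$$
E(W_s^{(k)})^2=1,\qquad E(W^{(k)}_s-W^{(k)}_0)^2\le2\min(1,q_k|s|).
$$
Put $V_s^{(k)}=\prod_{j\le k}W_s^{(j)}$, so that $v_k^2\le(V_s^{(k)})^2\le3^kk!$. With i.i.d. $N(0,1)$ variables $\varepsilon^{(k)}_s$ independent of the chains, define
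$$
\xi_t=\sum_{k\ge1}\sum_{s\in\mathbb Z}a^{(k)}_{t-s}V^{(k)}_s\varepsilon^{(k)}_s .
$$

The variables $V^{(k)}_s\varepsilon^{(k)}_s$ are orthonormal. Hence the series converges in $L^2$, and $\xi$ has spectral density $\sum_kf_k=f$. It is a function of the i.i.d. sequence formed by the redraw indicators, the uniform variables and the $\varepsilon$'s. Given the chains, $\xi_0$ is centered normal with variance at most $\sum_k3^kk!\|f_k\|_1$, which is finite by (S.6). So $\xi_0$ is sub-Gaussian.

*Step 2: one random scale factors out.* Let $k=k(p)$ be defined by $p_k\le p<p_{k+1}$, so that $k\to\infty$. In the components $j\ge k$ of $\xi$, replace the factor $W^{(k)}_s$ by $w=W_0^{(k)}$. This gives a decomposition
$$
X_i=w_iB_i+R_i,
$$
where $w_i$ is independent of $B_i$ and $E\|w_iB_i\|^2\le p\sigma^2$.

The remainder $R_i$ is the sum of two uncorrelated vectors. The first consists of the components $j<k$, and its covariance has operator norm at most $M_{k-1}$. The second is the replacement error, whose mean squared length is at most one by (S.7). So $\|ER_iR_i'\|_{op}\le M_{k-1}+1$. With $\ell_p^2=(M_{k-1}+1)p$, it follows that for $i\neq j$,
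$$
\Gamma_{ij}-w_iw_jB_i'B_j=R_i'X_j+w_iB_i'R_j=O_p(\ell_p).
$$

Given all the chains, the $w_iB_i$ are independent centered Gaussian vectors with covariances $C_i\succeq v_k^2\Sigma_k$. By (S.6),
$$
\mathrm{tr}(C_iC_j)\ge v_k^4\|\Sigma_k\|_F^2\ge k^2\ell_p^2.
$$
Lemma S.4 shows that $B_i'B_j\ne0$ almost surely, and that $|w_iw_jB_i'B_j|\ge\sqrt k\,\ell_p$ with probability at least $1-3k^{-1/4}$. Therefore
$$
\Gamma_{ij}=w_iw_jB_i'B_j\,\{1+o_p(1)\}. \tag{S.8}
$$

*Step 3: one pair dominates.* For two distinct pairs, some index $i$ belongs to exactly one of them. The variable $\log w_i$ is uniform on an interval of length $k$, and it is independent of all the $B$'s and the other $w$'s. So the logarithm of the absolute ratio of the two leading terms in (S.8) lies in a given interval $[-b,b]$ with probability at most $2b/k\to0$.

Let $a_p$ be the entry of $\Gamma$ with the largest modulus. It follows that the entries at all other pairs are $o_p(|a_p|)$. By exchangeability, $\Gamma/a_p\overset{\mathcal D}{\to}G$, where $G\in\mathcal H$ equals one at a uniformly chosen pair $u<v$ and zero at all other pairs.

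Suppose $u\le n-4$ and $v\ge5$. This excludes exactly $12$ of the $\binom n2$ pairs. For the split point $t=\max(u,4)$ we have $u\le t<v$ and $4\le t\le n-4$. Hence $\langle A(t;1,n),G\rangle\ne0$, while $\langle A,G\rangle=0$ for every $A\in\mathcal A_t$.

For $x\geq 0$, the condition that some numerator exceeds $x$ times its denominator defines an open set of arrays $\{D(k;l,m)\}$, and this set is invariant under multiplication by nonzero scalars. We have shown that the limiting array lies in it with probability at least $1-12/\binom n2$. Since $\xi$ is regular, (S.1) holds. Lemma S.2 and the portmanteau theorem give the result for both statistics. $\square$

## S.2 Auxiliary Lemmas

**Lemma S.1.** *Every centered square integrable vector $X\in\mathbb R^p$ satisfies (1). Consequently, if $\rho(d)<1/\sqrt2$, then*
$$
\|\Sigma\|_F^2\le\frac{2d-1}{1-2\rho(d)^2}\sum_t\Sigma_{tt}^2 .
$$

*Proof.* We may assume $d<p$. Let $X^-$ and $X^+$ consist of the first and the last $p-d$ coordinates, with covariances $\Sigma^-$ and $\Sigma^+$.

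Let $M$ be an invertible upper triangular matrix of order $p-d$. Cholesky factorization in reverse order gives an upper triangular $F$ with $FF'=(MM')^{1/2}$. Then $R=F^{-1}M$ is upper triangular and $R'R=(M'M)^{1/2}$.

The variable $(F'X^-)_j$ involves only coordinates up to $j$, and $(RX^+)_j$ involves only coordinates from $j+d$ on. Summing over $j$ and applying Cauchy–Schwarz twice,
$$
|E\{(X^-)'MX^+\}|\le\rho(d)\,\{\mathrm{tr}(FF'\Sigma^-)\,\mathrm{tr}(R'R\Sigma^+)\}^{1/2}\le\rho(d)\|M\|_F\|\Sigma\|_F .
$$
By continuity, the bound between the outer terms holds for every upper triangular $M$.

Take $M_{st}=\Sigma_{s,t+d}\mathbf 1(s\le t)$. The left side is then $\|M\|_F^2=\frac12\sum_{|s-t|\ge d}\Sigma_{st}^2$, which proves (1). The second claim follows from $\sum_{|s-t|<d}\Sigma_{st}^2\le(2d-1)\sum_t\Sigma_{tt}^2$. $\square$

The next lemma records the comparison of signs with raw differences used by Chakraborty and Chaudhuri (2017) and JWS.

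**Lemma S.2.** *Suppose $\|Y_i-Y_j\|^2/b_p\to_p1$ for all $i\ne j$, and $\Gamma/a_p\overset{\mathcal D}{\to}G$ for possibly random scalars $a_p$. Then each of the arrays $\{D(k;l,m)/a_p\}$ and $\{b_pD^{(s)}(k;l,m)/a_p\}$ converges in distribution to $\{2\langle A(k;l,m),G\rangle\}$. If $G$ has a density, then $T_n$ and $T_n^{(s)}$ converge in distribution to $\Psi(G)$, whose law is continuous.*

*Proof.* Each summand of $D$ involves four distinct indices, so it is a signed sum of four entries of $\Gamma$. The corresponding summand of $b_pD^{(s)}$ equals it times $1+o_p(1)$. Hence
$$
b_pD^{(s)}-D=o_p(1)\max_{i\neq j}|\Gamma_{ij}|=o_p(|a_p|).
$$
The discontinuities and the level sets of $\Psi$ lie in zero sets of nonzero polynomials, which gives the last claim. $\square$

**Lemma S.3.** *For every $n\ge8$ there is $x_0>0$ such that $I_1(x)>0$ and $I_2(x)>0$ for all $x\ge x_0$.*

*Proof.* *Step 1: geometry.* Fix $k$. Write $n_1=k$, $n_2=n-k$, $\nu_b=n_b-3$ and $\nu=\nu_1+\nu_2=n-6$, and let $\mathcal V_k$ be the span of $\mathcal A_k$. Each $B\in\mathcal V_k$ is block diagonal, $B=B_1\oplus B_2$, with zero row sums. On columns $2,\dots,k$, the first row of $A(t;1,k)$ jumps only between $t$ and $t+1$. These matrices are therefore linearly independent, and the same holds in the second block. So block $b$ contributes $\nu_b$ dimensions, and $\dim\mathcal V_k=\nu$.

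Let $a_b=1/\{n_b(n_b-1)\}$, and let $\Pi_b$ be the centering projection on block $b$. Let $v$ equal $1/n_1$ on the first block and $-1/n_2$ on the second. Comparing entries shows that $A(k;1,n)$ is a positive multiple of
$$
\tilde A=vv'-a_1\Pi_1-a_2\Pi_2 .
$$
For $B\in\mathcal V_k$ this gives
$$
\tilde AB=B\tilde A=-(a_1B_1\oplus a_2B_2). \tag{S.9}
$$
The right side has zero diagonal, so $\tilde A\perp\mathcal V_k$.

*Step 2: the tail expansion.* Let $K$ be a homogeneous quartic polynomial. Let $A_0$ be the unit vector along $\tilde A$, and let $B$ be standard normal in $\mathcal V_k$. Define $\kappa_0,\kappa_2,\kappa_4$ and $\Lambda_k$ by
$$
EK(sA_0+B)=\kappa_0s^4+\kappa_2s^2+\kappa_4,\qquad\Lambda_k=\nu(\nu-2)\kappa_0-\nu\kappa_2+\kappa_4 .
$$
Write $y$ for the coordinate along $A_0$ and $w$ for the component in $\mathcal V_k$. Then $\{\Psi_k>x\}=\{Q(w)<y^2/x\}$ for a positive definite quadratic form $Q$.

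Integrating over the remaining coordinates removes every term of $K(\nabla)\phi$ that has a derivative in those directions. The substitution $w=|y|u/\sqrt x$ and dominated convergence give, as $x\to\infty$,
$$
x^{\nu/2}\int_{\{\Psi_k>x\}}K(\nabla)\phi\ \to\ \mathrm{vol}\{Q<1\}\int|y|^\nu\big[K(A_0\partial_y+\nabla_w)\phi(y)\phi(w)\big]_{w=0}\,dy .
$$
For a homogeneous polynomial $R$ of degree $j$ on $\mathcal V_k$, Fourier inversion gives $R(\nabla_w)\phi(0)=i^j\phi(0)ER(B)$. With $m_\nu=\int|y|^\nu\phi$, we also have
$$
\int|y|^\nu\phi''=\nu m_\nu,\qquad\int|y|^\nu\phi''''=\nu(\nu-2)m_\nu .
$$
The limit is therefore $C_k\Lambda_k$ for a constant $C_k>0$.

For $k<k'$, the matrix $A(2;1,k')$ has a nonzero $(1,k')$ entry, whereas every element of $\mathcal V_k$ vanishes there. So $\dim(\mathcal V_k+\mathcal V_{k'})\ge\nu+1$. On $\{\Psi_k>x\}\cap\{\Psi_{k'}>x\}$, the projection of $z$ on this sum has length at most $C\langle z,z\rangle^{1/2}/\sqrt x$. In polar coordinates, the integral of $|K(\nabla)\phi|$ over the intersection is thus $O(x^{-(\nu+1)/2})$. Consequently,
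$$
x^{\nu/2}\int_{\{\Psi>x\}}K(\nabla)\phi\to\sum_kC_k\Lambda_k .
$$

It remains to show that $\Lambda_k>0$ for $K_1$ and $K_2$. Dividing both $A_0$ and $B$ by $\sqrt2$ does not affect the sign. After this rescaling, $A_0=\tilde A/\sqrt\omega$ with $\omega=\mathrm{tr}(\tilde A^2)$, and $\mathrm{tr}(B_b^2)$ is chi-squared with $\nu_b$ degrees of freedom.

*Step 3: the form $K_1$.* By (S.9), $\{(sA_0+B)^2\}_{ii}=s^2(A_0^2)_{ii}+(B^2)_{ii}$. On block $b$ we have $(A_0^2)_{ii}=\pi_b/n_b$, where
$$
\pi_b=\{a_b+1/(n_1n_2)\}/\omega,\qquad\pi_1+\pi_2=1.
$$
Using Cauchy–Schwarz within each block for $\kappa_4$, we get
$$
\kappa_0=\sum_b\frac{\pi_b^2}{n_b},\qquad\kappa_2=2\sum_b\frac{\pi_b\nu_b}{n_b},\qquad\kappa_4\ge\sum_b\frac{\nu_b(\nu_b+2)}{n_b}.
$$
Thus $\Lambda_k\ge\sum_bL_b/n_b$, where $L_b=(\nu\pi_b-\nu_b)^2+2\nu_b-2\nu\pi_b^2$.

By symmetry assume $n_1\ge n_2$. Then $\pi_1\le1/2$ and $\nu\le2\nu_1$, so $L_1\ge\nu_1>0$. If $\nu=2$, the blocks have equal size and $L_2>0$ as well. If $\nu\ge3$, then $\nu_1\ge2$, and minimizing over $\pi_2\in\mathbb R$ gives
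$$
L_2\ge\frac{2\nu_2(\nu_1-2)}{\nu-2}\ge0.
$$
In both cases $\Lambda_k>0$.

*Step 4: the form $K_2$.* The matrix $\tilde A$ has the eigenvalue $\lambda=1/n_1+1/n_2$, and
$$
\omega=\lambda^2+\sum_b\frac1{n_b^2(n_b-1)}.
$$
Since $n_b\ge4$, we have $3/4<\lambda^2/\omega<1$. By (S.9) and the inequality $8(n_b-3)\le(n_b-1)^2$,
$$
\kappa_2=\frac6\omega\sum_ba_b^2\nu_b\le\frac34\,\frac{\lambda^2}{\omega}<\frac{\lambda^4}{\omega^2}\le\kappa_0 .
$$
As $\kappa_4\ge0$, this gives $\Lambda_k>0$ when $\nu\ge3$.

When $\nu=2$, both blocks have order four, so $\kappa_4\ge\frac14\sum_bE\{\mathrm{tr}(B_b^2)\}^2=3/2$. Since $\kappa_2<3/4$, we again have $\Lambda_k=\kappa_4-2\kappa_2>0$. $\square$

**Lemma S.4.** *Let $U\sim N(0,C_1)$ and $V\sim N(0,C_2)$ be independent, with $s^2=\mathrm{tr}(C_1C_2)>0$. Then $P(|U'V|\le\epsilon s)\le3\sqrt\epsilon$ for every $\epsilon>0$.*

*Proof.* By the singular value decomposition, $U'V/s$ has the law of $\sum_lb_lg_lh_l$, where $\sum_lb_l^2=1$ and all the $g_l,h_l$ are independent $N(0,1)$. Given the $h_l$, this sum is normal with variance $\Theta=\sum_lb_l^2h_l^2$. Markov's inequality gives
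$$
P(\Theta\le\epsilon)\le e\,Ee^{-\Theta/\epsilon}=e\prod_l(1+2b_l^2/\epsilon)^{-1/2}\le e\sqrt{\epsilon/2}\le2\sqrt\epsilon .
$$
On $\{\Theta>\epsilon\}$, the conditional probability of $[-\epsilon,\epsilon]$ is at most $\sqrt\epsilon$. $\square$

## References

Bhattacharya, R. N. and Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions*. Wiley.

Bradley, R. C. (1980). A remark on the central limit question for dependent random variables. *J. Appl. Probab.*, 17:94–101.

Bradley, R. C. (2007). *Introduction to Strong Mixing Conditions*, Vols. 1–3. Kendrick Press.

Chakraborty, A. and Chaudhuri, P. (2017). Tests for high-dimensional data based on means, spatial signs and spatial ranks. *Ann. Statist.*, 45:771–799.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.*, 38:808–835.

Cohen, G. and Conze, J.-P. (2013). The CLT for rotated ergodic sums and related processes. *Discrete Contin. Dyn. Syst.*, 33:3981–4002.

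Hannan, E. J. (1976). The asymptotic distribution of serial covariances. *Ann. Statist.*, 4:396–399.

Helson, H. and Sarason, D. (1967). Past and future. *Math. Scand.*, 21:5–16.

Helson, H. and Szegő, G. (1960). A problem in prediction theory. *Ann. Mat. Pura Appl.*, 51:107–138.

Herrndorf, N. (1983). Stationary strongly mixing sequences not satisfying the central limit theorem. *Ann. Probab.*, 11:809–813.

Hosking, J. R. M. (1981). Fractional differencing. *Biometrika*, 68:165–176.

Jiang, F., Wang, R. and Shao, X. (2022). Robust inference for change points in high dimension. arXiv:2206.02738.

Li, J. (2022). Finite sample t-tests for high-dimensional means. arXiv:2203.08786.

Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables. *Theory Probab. Appl.*, 20:135–141.

Peligrad, M. and Wu, W. B. (2010). Central limit theorem for Fourier transforms of stationary processes. *Ann. Probab.*, 38:2009–2022.

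Rosenblatt, M. (1961). Independence and dependence. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.*, 2:431–443.

Shields, A. L. (1983). An analogue of a Hardy–Littlewood–Fejér inequality for upper triangular trace class operators. *Math. Z.*, 182:473–484.

Wang, R., Zhu, C., Volgushev, S. and Shao, X. (2022). Inference for change points in high-dimensional data via selfnormalization. *Ann. Statist.*, 50:781–806.

Zhao, P. and Feng, L. (2026). Note on high dimensional spatial-sign test for one sample problem. arXiv:2601.08736.
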